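\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\fH}{f_{\mathcal H}}
\newcommand{\hf}{\widehat f}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cost}{Cost}

\title{The Computational Price of Adaptation\\ in Learning with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature methods reach optimal learning rates at low cost, provided they are tuned to the regularity $r$ and the capacity $\alpha$ of the problem. These exponents are unknown. Validation recovers the optimal rates, but it pays for the most expensive candidate on every problem. We determine how much of this overhead is unavoidable, measuring cost by the number of feature evaluations. With $n$ examples, and up to logarithms, the optimal cost of attaining all the minimax rates without knowing $r$ and $\alpha$ is
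\[
n^{1+\max\left\{\frac{\alpha}{2r+\alpha},\ \min\left\{\frac{\alpha}{2+2\alpha},\,\frac15\right\}\right\}} .
\]
One algorithm achieves this cost on all classes at once, and no adaptive algorithm improves it on any class. The first term is the cost with known exponents. Adaptation is therefore free up to an explicit regularity threshold. Beyond the threshold, deciding when to stop is polynomially more expensive than learning, and can require $n^{6/5}$ evaluations on problems that a tuned method solves in nearly linear time.
\end{abstract}

\section{Introduction}

A recurring aim in large scale learning is to spend only as much computation as the statistical difficulty of the problem requires \cite{bottou,less}. Random features \cite{rahimi} trained by stochastic gradient descent (SGD) are a standard example. Carratino, Rudi and Rosasco \cite{crr} showed that about $n\sqrt n$ feature evaluations give excess risk $1/\sqrt n$. Under a regularity condition with exponent $r$ and a capacity condition with exponent $\alpha$, they also showed how to choose the number of features, the number of iterations, the step-size and the batch size so as to reach the minimax rate $n^{-2r/(2r+\alpha)}$.

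These choices depend on $r$ and $\alpha$. For accuracy this is harmless, since one can train many candidates and select by validation \cite{capyao}. For cost it is not, since the most expensive candidate is then trained on every problem. One would rather start cheaply and stop when further work cannot help. But an algorithm that stops must have ruled out signal in the features it has not fitted, and this takes computation too.

In this paper we find the cost of doing so, over all algorithms and up to logarithmic factors. With known exponents, the minimax rate costs $n^{1+\alpha/(2r+\alpha)}$ feature evaluations. We show that this cost is attainable without knowing them exactly when $r\le\max\{1+\alpha/2,\,2\alpha\}$. For smoother targets the cost no longer decreases. It stays at $n^{1+\alpha/(2+2\alpha)}$ if $\alpha\le2/3$, and at $n^{6/5}$ if $\alpha\ge 2/3$. For $\alpha\le 2/3$ we also determine how much accuracy is lost by an algorithm that stops sooner.

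Section 2 describes the setting and earlier work. Section 3 states the results and outlines the proofs, which are given in full in the Appendix.

\medskip\noindent{\bf Notation}: We write $a\vee b$ and $a\wedge b$ for maximum and minimum, $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on self-adjoint operators. A scalar stands for that multiple of the identity, and $A_\lambda=A+\lambda$. The symbols $\tO$ and $\tOm$ hide constants and powers of $\log n$.

\section{Learning with Random Features on a Budget}

We consider least squares regression. Given $n$ independent examples $(x_i,y_i)$ from a distribution $\rho$ on $X\times\R$, the goal is to make $\mathcal E(f)=\E(f(x)-y)^2$ small. Random features are specified by a probability space $(\Omega,\pi)$ and a measurable function $\psi:X\times\Omega\to\R$. They lead to predictors
\begin{equation}\label{eq:model}
\hf(x)=\frac1M\sum_{j=1}^M w_j\,\psi(x,\omega_j),\qquad \omega_j\sim\pi .
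\end{equation}
We call $(\rho,\pi,\psi)$ a \emph{problem}.

\subsection{From features to operators}
Let $\rho_X$ be the law of $x$. Define $S:L^2(\pi)\to L^2(\rho_X)$ by $Sw=\int\psi(\cdot,\omega)w(\omega)\,d\pi(\omega)$, and put
\[
L=SS^*,\qquad L'=S^*S,\qquad \NN(\lambda)=\Tr(LL_\lambda^{-1}).
\]
Thus $L$ is the integral operator of the kernel $\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$, and $\NN$ is its effective dimension. Let $\fH$ be the projection of $\E[y|x]$ on the closed range of $S$. For predictors \eqref{eq:model}, almost surely $\mathcal E(\hf)-\mathcal E(\fH)=\|\hf-\fH\|^2$, with the norm of $L^2(\rho_X)$. We use this squared norm as the error of any predictor.

\subsection{Computational complexity}
An algorithm sees the labels and may draw as many parameters $\omega_j\sim\pi$ as it likes. It accesses the inputs by requesting values $\psi(x_i,\omega_j)$. Each request may depend on internal randomness and on everything seen so far, and examples may be revisited. At a time of its choosing, the algorithm returns a predictor. Its \emph{cost} is the number of requests.

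For the method of \cite{crr}, with $M$ features, batch size $b$ and $T$ iterations, both the cost and the running time are of order $MbT$. In general the cost is a lower bound on the time. In our hard problems the features are simply the coordinates of $x$, so our lower bounds apply to the running time of any algorithm that reads the data entry by entry. Our upper bounds are on the cost. The remaining arithmetic is polynomial in $n$, and we do not claim that it matches the cost.

\subsection{Related approaches}
The minimax rates are due to \cite{capdevito}. Numbers of features sufficient to attain them are given in \cite{rr,crr,nm,wang}. Sampling by leverage scores reduces these numbers to the effective dimension \cite{bach,rr,li}. When the kernel itself can be evaluated, Nystr\"om methods run in time about $n\NN(\lambda)$ \cite{bless}. All these guarantees assume tuned parameters.

Adaptive rates are obtained by validation \cite{capyao} and by data-driven stopping rules \cite{celisse}, recently also for random features \cite{nm2,wcw}. The latter rules select the regularization for a given set of features. They do not address the least number of evaluations.

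The closest work in spirit is \cite{bhr}. It shows that sequential rules for truncating a singular value expansion in a Gaussian sequence model can adapt only over a limited range. Its lower bounds concern stopping times along a fixed path of estimators, whereas here the algorithm chooses what to look at. A similar limit on the range of adaptation is classical for confidence sets \cite{robins}. Query lower bounds for learning, without adaptation, are known for kernel matrices \cite{cms,fwy} and for partially observed attributes \cite{css,hazan}. To our knowledge, the optimal cost of adaptation has not been determined before for random features.

\section{Main Results}
We first give the optimal cost of adaptation, and then describe what is possible with a smaller budget.

\subsection{The optimal adaptive cost}
Fix a constant $R\ge1$. Our algorithms do not need to know it.

\begin{ass}\label{as:bd}
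$|\psi|\le1$, and $|y|\le1$ almost surely.
\end{ass}
\begin{ass}\label{as:cap}
For some $\alpha\in(0,1]$, $\NN(\lambda)\le R\lambda^{-\alpha}$ for all $\lambda\in(0,1]$.
\end{ass}
\begin{ass}\label{as:src}
For some $r\ge1/2$, $\fH=L^rg$ with $\|g\|\le R$.
\end{ass}

These are the capacity and regularity conditions used in \cite{crr}, here with bounded labels. Let $\PP(r,\alpha)$ be the class of problems satisfying the three assumptions. We write $\PP(\infty,\alpha)$ for the subclass with $\fH=0$, which lies in every $\PP(r,\alpha)$. For a given algorithm, let
\[
\Err(r,\alpha)=\sup_{\PP(r,\alpha)}\E\|\hf-\fH\|^2,\qquad
\Cost(r,\alpha)=\sup_{\PP(r,\alpha)}\E[\text{cost}].
\]
The algorithm is \emph{adaptive} if $\Err(r,\alpha)=\tO(n^{-2r/(2r+\alpha)})$ for all $r\ge1/2$ and $\alpha\in(0,1]$. Two exponents describe the results:
\[
\nu(r,\alpha)=\frac{\alpha}{2r+\alpha},\qquad \chi(\alpha)=\frac{\alpha}{2+2\alpha}\wedge\frac15 .
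\]
The first one gives the benchmark, namely the cost when the class is known.

\begin{proposition}\label{pr:tuned}
For each $(r,\alpha)$ there is an algorithm with $\Err(r,\alpha)=\tO(n^{-2r/(2r+\alpha)})$ and $\Cost(r,\alpha)=\tO(n^{1+\nu(r,\alpha)})$. Every algorithm with this error has $\Cost(r,\alpha)=\tOm(n^{1+\nu(r,\alpha)})$.
\end{proposition}

Our main result gives the cost when the class is unknown.

\begin{theorem}\label{th:main}
There is an adaptive algorithm such that, simultaneously for all $r\in[1/2,\infty]$ and $\alpha\in(0,1]$,
\[
\Cost(r,\alpha)=\tO\big(n^{1+(\nu(r,\alpha)\vee\chi(\alpha))}\big).
\]
Conversely, every adaptive algorithm satisfies, for each such $r$ and $\alpha$,
\[
\Cost(r,\alpha)=\tOm\big(n^{1+(\nu(r,\alpha)\vee\chi(\alpha))}\big).
\]
\end{theorem}

Comparing the two exponents shows when adaptation has a price.

\begin{corollary}
Let $r_*(\alpha)=(1+\alpha/2)\vee2\alpha$. Up to logarithmic factors:
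\begin{enumerate}[label=($c_\arabic*$)]
\item if $r\le r_*(\alpha)$, and in particular if $r\le1$, adaptation is free on $\PP(r,\alpha)$;
\item if $r>r_*(\alpha)$, every adaptive algorithm costs polynomially more than a tuned one;
\item the ratio of the two optimal costs is at most $n^{1/5}$, with equality for $r=\infty$ and $\alpha\ge2/3$.
\end{enumerate}
\end{corollary}

The table lists some cases. The SGD row is $MbT$ for the cheapest setting in Corollary 2 of \cite{crr}, with $r\le1$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$(r,\alpha)$ & $(\frac12,1)$ & $(1,1)$ & $(1,\frac23)$ & $(3,\frac23)$ & $(\infty,\frac23)$\\
\midrule
tuned SGD \cite{crr} & $n^{3/2}$ & $n^{5/3}$ & $n^{7/4}$ & -- & --\\
optimal, tuned & $n^{3/2}$ & $n^{4/3}$ & $n^{5/4}$ & $n^{11/10}$ & $n$\\
optimal, adaptive & $n^{3/2}$ & $n^{4/3}$ & $n^{5/4}$ & $n^{6/5}$ & $n^{6/5}$\\
\bottomrule
\end{tabular}
\end{center}
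So the cost $n\sqrt n$ of \cite{crr} is optimal in the worst case. In the next two columns, an algorithm that knows neither exponent is polynomially cheaper than tuned SGD. The tuned algorithm of Proposition~\ref{pr:tuned} needs $\tO(n^{1+2\nu})$ arithmetic operations. Hence, when $2\nu<\chi$, adaptation has a polynomial price in running time as well.

\subsection{Refined analysis and smaller budgets}
One may prefer to stop sooner on easy problems and to accept a loss on hard ones. The next theorem gives the exact exchange for $\alpha\le2/3$, the range that determines $\chi$. It also shows that the price remains when only $r$ is unknown.

\begin{theorem}\label{th:trade}
Let $\alpha\in(0,2/3]$ and $n\le B\le n^2$.
\begin{enumerate}[label=(\roman*)]
\item Every algorithm with $\Cost(\infty,\alpha)\le B$ has $\Err(r,\alpha)=\tOm\big(B^{-4r/(4r+3\alpha)}\big)$ for each $r\ge1/2$.
\item There is an algorithm, depending on $\alpha$ and $B$ only, with $\Cost(\infty,\alpha)=\tO(B)$ and, for all $r\ge1/2$,
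\[
\Err(r,\alpha)=\tO\big(n^{-\frac{2r}{2r+\alpha}}+B^{-\frac{4r}{4r+3\alpha}}\big),\qquad
\Cost(r,\alpha)=\tO\big(B+n^{1+\nu(r,\alpha)}\big).
\]
\end{enumerate}
\end{theorem}

For example, let $\alpha=2/3$ and $r=1/2$. A method that stops after about $n$ evaluations when there is nothing to learn cannot beat the rate $n^{-1/2}$, although the minimax rate is $n^{-3/5}$. It loses the whole benefit of the capacity condition.

\subsection{Sketch of the Proof}
Call $K$ the \emph{resolution} of the eigenvalue level $K^{-1/\alpha}$. Fitting a model at resolution $K$ costs $nK$ and leaves a variance $K/n$. The algorithm doubles the resolution of its model. After each fit it checks, at every higher resolution $K$, that the residual has energy at most about $K/n$. If so, a finer model could not give a better rate.

The exponents come from the cost of this check. By evaluating $d$ features on $N$ examples, one can detect energy $\sqrt d/N$ in their span. This span captures a fraction $(d/K)^{1/\alpha}$ of a residual at resolution $K\ge d$. Detecting energy $\varepsilon$ therefore costs
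\[
dN=d^{3/2}(K/d)^{1/\alpha}/\varepsilon .
\]
For $\alpha\le2/3$ the best choice is $d=K$. With $\varepsilon=K/n$ and the largest relevant resolution $K=n^{\alpha/(1+\alpha)}$, the cost is $n\sqrt K=n^{1+\alpha/(2+2\alpha)}$. For $\alpha>2/3$, small sets of features are cheaper, and the cost does not grow further.

For the upper bound, Lemma~\ref{lm:build} finds good features at all resolutions with only $\tO(n)$ evaluations. Lemmas~\ref{lm:prop} and \ref{lm:fit} fit targets of any regularity at cost $nK$. Lemma~\ref{lm:test} carries out the check, using determinantal subsets of the features. For the lower bound, we mask a weak signal by correlated Gaussian noise with a component at every resolution. Lemma~\ref{lm:kl} shows that no way of choosing the evaluations beats the calculation above.

\section{Conclusions}
We determined the number of feature evaluations needed to learn at the minimax rate when regularity and capacity are unknown. Cost can follow the difficulty of the problem up to the regularity $r_*(\alpha)$, and no further. Three questions remain: (a) whether the total arithmetic can be brought down to the number of evaluations, ideally with a stochastic gradient iteration; (b) the exact trade-off of Theorem~\ref{th:trade} for known $\alpha>2/3$; (c) the price of adapting to targets with $r<1/2$.

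\appendix
\section{Appendix}

\subsection{Preliminary definitions}

\paragraph{Conventions.} We take $n$ large, with $\log n\ge R$. In the upper bounds, $C$ and the factors hidden by $\tO$ are absolute. ``With high probability'' (w.h.p.) means that the failure probability is at most $n^{-A}$, where $A$ can be made any constant by enlarging $C$. We use only polynomially many such events.

Each subroutine uses fresh examples, and the algorithm returns zero if a subroutine exceeds its stated resources. The cost and the error are then always $\tO(n^2)$, so bounds that hold w.h.p.\ also hold in expectation. In total we use $\tO(n)$ examples. Running the algorithm with $n/\log^Cn$ in place of $n$ respects the sample size and changes the bounds by logarithmic factors only.

Since $\E[y|x]-\fH$ lies in the kernel of $S^*$, almost every feature satisfies
\begin{equation}\label{eq:proj}
\E[y\,\psi(x,\omega)]=\langle\fH,\psi(\cdot,\omega)\rangle .
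\end{equation}
We denote by $P^\lambda$ the spectral projection on $[0,\lambda)$ of $L$ or of $L'$, according to the space on which it acts. Both operators have trace at most one.

\paragraph{Concentration.} We use two consequences of Bernstein's inequality for matrices and operators \cite{tropp,minsker}. Put $\Gamma=C\log n$.

(F1) Let $X_i\succeq0$ be independent, let $A=\sum_i\E X_i$ have trace at most $2$, and let $\lambda\ge1/(8n)$. If every nondeterministic $X_i$ satisfies $\Tr(A_\lambda^{-1}X_i)\le1/\Gamma$, then w.h.p.
\[
\tfrac12A_\lambda\preceq\Big(\sum_iX_i\Big)_\lambda\preceq\tfrac32A_\lambda .
\]
By a limit, the same holds for a sum over the points of a Poisson process.

(F2) Let $Y$ be a random matrix of rank at most one and dimensions at most $n$, with $\|\E YY^\top\|\vee\|\E Y^\top Y\|\le\sigma^2$. The mean of $n$ independent copies of $Y\mathbf 1\{\|Y\|\le\sigma\sqrt n\}$ is w.h.p.\ within $C\sigma\log n/\sqrt n$ of $\E Y$ in operator norm. Indeed, for unit vectors $u,v$, rank one gives $|u^\top Yv|\,\|Y\|=|Y^\top u|\,|Yv|$. So truncation changes the mean by at most $\sigma/\sqrt n$, and Bernstein's inequality applies to the truncated matrices.

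\begin{definition}
A \emph{sketch} of $L$ at level $\lambda\in(0,1]$, of size $m$, consists of a map $\xi:X\to\R^m$ whose coordinates are multiples of sampled features, and of a known matrix $G\succeq\lambda$. With $\Xi c=\langle c,\xi(\cdot)\rangle$, they must satisfy
\begin{equation}\label{eq:sketch}
\tfrac14L_\lambda\preceq(\Xi\Xi^*)_\lambda\preceq4L_\lambda,\qquad
\tfrac12(\Xi^*\Xi)_\lambda\preceq G\preceq2(\Xi^*\Xi)_\lambda .
\end{equation}
The sketch is \emph{$\alpha$-small} if $\Tr(GG_\mu^{-1})\le\mu^{-\alpha}\log^3n$ for all $\mu\in[\lambda,1]$. Sketches of $L'$ are defined by exchanging the roles of $x$ and $\omega$.
\end{definition}

Taking $\mu=\lambda$ shows that an $\alpha$-small sketch has size $\tO(\lambda^{-\alpha})$. Every sketch has $\|G\|\le16$, and the map $s=G^{-1/2}\xi$ satisfies $\E ss^\top\preceq2$.

\subsection{Lemmas}

The first lemma builds sketches from a matrix of about $\lambda^{-2}$ feature values, without reading all of it. Lowering the level by halves follows \cite{bless}, and the regression step is the sampled least squares method of \cite{drineas}. The additional step samples columns according to their residuals without computing these residuals.

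\begin{lemma}\label{lm:build}
Let $\lambda\in[1/(8n),1]$ and $\alpha\in(0,1]$. There is a procedure using $\tO(1/\lambda)$ examples and $\tO(\lambda^{-1-\alpha})$ evaluations that w.h.p.\ either reports failure or returns an $\alpha$-small sketch of $L$ at level $\lambda$. If Assumption~\ref{as:cap} holds with this $\alpha$, then w.h.p.\ it does not report failure. The same holds for $L'$.
\end{lemma}

\begin{proof}
The two operators have the same nonzero spectrum, so by symmetry we consider $L$. We first describe one attempt.

\emph{The pool.} Draw $p=\lceil2\Gamma/\lambda\rceil$ inputs and $p$ features. Let $A_{ij}=\psi(x_i,\omega_j)/p$, with columns $a_j$, and define $\Psi:\R^p\to L^2(\rho_X)$ by $\Psi e_j=\psi(\cdot,\omega_j)/\sqrt p$. By (F1),
\begin{equation}\label{eq:pool}
\tfrac12L_\lambda\preceq(\Psi\Psi^*)_\lambda\preceq\tfrac32L_\lambda .
\end{equation}
The leverage score of column $j$ at level $\mu$ is
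\[
l_j^A(\mu)=a_j^\top(AA^\top)_\mu^{-1}a_j=\min_c\big\{|A(e_j-c)|^2/\mu+|c|^2\big\},
\]
and $l_j^\Psi(\mu)$ is defined in the same way. For each $j$, apply (F1) over the inputs to the vector formed by $\psi(x,\omega_j)$ followed by $(\psi(x,\omega_i)/\sqrt p)_{i\le p}$. Its squared norm is at most $2$. Evaluating the resulting inequality at $(p^{-1/2},-c)$ and minimizing over $c$ gives
\begin{equation}\label{eq:transfer}
l_j^\Psi(\lambda)\le2\,l_j^A(\lambda)+1/p .
\end{equation}

\emph{Halving the level.} Let $\mu$ decrease through the values $2^i\lambda\le 1$, $i\ge0$. Suppose that we have fully read a matrix $Z$ of rescaled columns of $A$, with rows $z_i$, such that
\begin{equation}\label{eq:inv}
\tfrac12(AA^\top)_{2\mu}\preceq(ZZ^\top)_{2\mu}\preceq\tfrac32(AA^\top)_{2\mu},\qquad |z_i|^2\le2/p .
\end{equation}
At the start $2\mu\ge1$, and the empty matrix will do. Note that \eqref{eq:inv} implies $\frac14(AA^\top)_\mu\preceq(ZZ^\top)_\mu\preceq3(AA^\top)_\mu$.

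Put $H=(Z^\top Z)_\mu$. Keep row $i$ independently with probability $q_i=1\wedge\Gamma z_i^\top H^{-1}z_i$, and read the kept rows of $A$. For every $j$ compute
\[
c_j=\arg\min_c\sum_{i\text{ kept}}(A_{ij}-z_i^\top c)^2/q_i+\mu|c|^2 .
\]
Define, without computing them,
\[
h_{ij}=\frac{(A_{ij}-z_i^\top c_j)^2}{\mu}+\frac{|c_j|^2}{p}+\frac1{p^2},\qquad h_j=\sum_ih_{ij}.
\]
Whatever $c_j$ is, we have
\begin{equation}\label{eq:scores}
h_j\ge a_j^\top(ZZ^\top)_\mu^{-1}a_j+\frac1p\ge\frac{l_j^A(\mu)}3+\frac1p,\qquad
h_{ij}\le u_j:=\frac5\mu\Big(\frac{|c_j|^2}p+\frac1{p^2}\Big).
\end{equation}
The numbers $u_j$ are known. Propose each entry $(i,j)$ a Poisson number of times, with mean $6\Gamma u_j$. Read the proposed entries and accept each proposal with probability $h_{ij}/u_j$. The numbers $n_j$ of acceptances in the columns are independent Poisson variables with means $6\Gamma h_j$. Read the columns with $n_j>0$, compute their $h_j$, and set $w_j=n_j/(6\Gamma h_j)$. The new $Z$ has the columns $\sqrt{w_j}a_j$.

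By \eqref{eq:scores} and (F1), the first part of \eqref{eq:inv} now holds at level $\mu$. The sum $\sum_jw_j$ has mean $p$, and each acceptance adds at most $p/(6\Gamma)$ to it. So it is at most $2p$ w.h.p., which gives the second part.

\emph{The sketch.} After the step $\mu=\lambda$, let $\xi$ have the coordinates $\sqrt{w_j/p}\,\psi(\cdot,\omega_j)$ with $w_j>0$. By \eqref{eq:transfer} and \eqref{eq:scores}, $l^\Psi_j(\lambda)\le6h_j$. Hence (F1) also applies to the columns of $\Psi$, and together with \eqref{eq:pool} it gives the first part of \eqref{eq:sketch}. Let $G$ be $\lambda$ plus the mean of $\xi\xi^\top$ over $p$ fresh inputs. As $|\xi|^2\le2$, (F1) gives the second part. None of this uses Assumption~\ref{as:cap}.

\emph{The cost.} Let $c_j^*$ minimize $\Phi_j(c)=|a_j-Zc|^2+\mu|c|^2$, and let $\varrho=a_j-Zc_j^*$. By (F1), the sampled version $\widehat H$ of $H$ satisfies $\widehat H\succeq H/2$. The normal equations give
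\[
c_j-c_j^*=\widehat H^{-1}e,\qquad e=\sum_{i:\,q_i>0}(\mathbf 1\{i\text{ kept}\}/q_i-1)\,z_i\varrho_i .
\]
Thus $\Phi_j(c_j)-\Phi_j(c_j^*)\le4e^\top H^{-1}e$. The last quantity has conditional mean at most $4|\varrho|^2/\Gamma\le\Phi_j(c_j^*)$. Moreover $h_j=\Phi_j(c_j)/\mu+1/p$ and $\Phi_j(c_j^*)/\mu\le4l_j^A(\mu)$. If $\mathcal G$ is the event that all the concentration statements hold, then
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_jh_j\Big]\le1+8\,\E\sum_jl_j^A(\mu)\le1+8\NN(\lambda).
\]
The last step is Jensen's inequality for the concave map $V\mapsto\Tr(VV_\mu^{-1})$, first over the inputs and then over the features. By \eqref{eq:scores}, the mean number of proposals is at most $30\Gamma\sum_jh_j/\mu$. The mean number of new columns is at most $6\Gamma\sum_jh_j$, and the mean number of kept rows is at most $\Gamma$ times the number of columns of $Z$.

Under Assumption~\ref{as:cap}, Markov's inequality shows that with probability at least $1/2$ an attempt uses $\tO(\lambda^{-1-\alpha})$ evaluations and has size $m\le C\lambda^{-\alpha}\log^2n$. By \eqref{eq:sketch}, the $i$-th eigenvalue of $G$ is at most $8(\lambda_i(L)+\lambda)$. For $\mu\in[\lambda,1]$ we then have
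\[
\Tr(GG_\mu^{-1})\le8\big(\NN(\mu)+m\lambda/\mu\big)\le\tfrac12\mu^{-\alpha}\log^3n .
\]
Make $C\log n$ attempts, abandoning any that exceeds the evaluation budget. Return one for which $\Tr(GG_\mu^{-1})\le\frac12\mu^{-\alpha}\log^3n$ at all $\mu=2^i\lambda\le1$. This can be checked, and it implies $\alpha$-smallness. Report failure if there is none.
\end{proof}

The next lemma says that a sketch can both measure and reproduce the part of a function above its level.

\begin{lemma}\label{lm:prop}
Consider a sketch of $A\in\{L,L'\}$ at level $\lambda$. Let $P=P^{8\lambda}$, $\kappa\in[0,1/2]$ and $F=\Xi G^{\kappa-1/2}$.
\begin{enumerate}[label=(\alph*)]
\item Every $g$ satisfies $\|g\|^2\le4|G^{-1/2}\Xi^*g|^2+8\|Pg\|^2$.
\item $\|PF\|\le6\lambda^\kappa$ and $\|F\|\le6$.
\item For every $g$ there is $v$ with $|v|\le C\|g\|$ and $(1-P)Fv=(1-P)A^\kappa g$.
\end{enumerate}
\end{lemma}

\begin{proof}
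(a) By \eqref{eq:sketch},
\[
\|g\|^2=\langle\Xi^*g,(\Xi^*\Xi)_\lambda^{-1}\Xi^*g\rangle+\lambda\langle g,(\Xi\Xi^*)_\lambda^{-1}g\rangle
\le2|G^{-1/2}\Xi^*g|^2+4\|Pg\|^2+\tfrac49\|g\|^2 .
\]
(b) We have $\|P\Xi\|^2\le4\|PA_\lambda\|\le36\lambda$ and $\|G^{\kappa-1/2}\|\le\lambda^{\kappa-1/2}$. Also $\|F\|\le\sqrt2\|G\|^\kappa\le6$.

(c) On the range of $1-P$, the operator $D=(1-P)\Xi\Xi^*(1-P)$ satisfies $D\succeq A_\lambda/4-\lambda\succeq A_\lambda/8$. Put $U=\Xi^*D^{-1}(1-P)$. Then $(1-P)\Xi U=1-P$ and $\|UA_\lambda^{1/2}\|^2\le8$. Further,
\[
|G^{1/2}Uh|^2\le2\big(\|(1-P)h\|^2+\|P\Xi Uh\|^2+\lambda|Uh|^2\big)\le2(1+37\cdot8)\|h\|^2 .
\]
The Heinz interpolation inequality gives
\[
\|G^{1/2-\kappa}UA_\lambda^\kappa\|\le\|G^{1/2}U\|^{1-2\kappa}\|UA_\lambda^{1/2}\|^{2\kappa}\le C .
\]
Take $v=G^{1/2-\kappa}UA^\kappa g$.
\end{proof}

We now fit a model for a guessed regularity $r$. Part (a) of the lemma holds even if the guess is wrong, which is what makes the later check sound.

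\begin{lemma}\label{lm:fit}
Let $1/2\le r\le\log n$ and $\lambda\le1$. Suppose that sketches of $L$ and $L'$ at level $\lambda/8$, of sizes at most $m$, are given, where $1\le m\le n$. Using $\tO(n)$ examples and $\tO(nm)$ evaluations, one can compute $\hf=\frac1n\sum_{i\le n}w_i\psi(\cdot,\omega_i)$, with $|w_i|=\tO(\sqrt n)$, such that w.h.p.:
\begin{enumerate}[label=(\alph*)]
\item $\frac1n\sum_iw_i^2=\tO(1)$ and $\|P^\lambda\hf\|^2=\tO(\lambda^{2r}+1/n)$;
\item if Assumption~\ref{as:src} holds with this $r$, then $\|\hf-\fH\|^2=\tO(\lambda^{2r}+m/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=q/2+\kappa$ with $q=\lfloor2r\rfloor$, and let $S_q=SS^*S\cdots$, with $q$ factors. Put $A=L$ if $q$ is even and $A=L'$ if $q$ is odd. The singular value decomposition of $S$ shows that
\begin{equation}\label{eq:tw}
P^\lambda S_q=S_qP^\lambda,\qquad\|S_qP^\lambda\|\le\lambda^{q/2}.
\end{equation}
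It also shows that Assumption~\ref{as:src} gives $\fH=S_qA^\kappa g'$ with $\|g'\|\le R$. Let $(\Xi,G,s)$ refer to the sketch of $L$, and $(G',s',F)$ to the sketch of $A$.

A \emph{walk} is a sequence of independent points $z_0,\dots,z_q$, drawn alternately from $\rho_X$ and $\pi$, starting with $\rho_X$. Put $\zeta=\prod_{i=2}^q\psi(z_{i-1},z_i)$, with the arguments in the appropriate order. Then $|\zeta|\le1$ and
\begin{equation}\label{eq:walk}
S_qu=\E\big[\psi(\cdot,z_1)\,\zeta\,u(z_q)\big].
\end{equation}
Define
\[
W=\E\big[s(z_0)\,\psi(z_0,z_1)\,\zeta\,s'(z_q)^\top\big],\qquad b=\E[y\,s(x)].
\]
By \eqref{eq:proj} and \eqref{eq:walk}, for every $v$,
\begin{equation}\label{eq:mom}
WG'^\kappa v-b=G^{-1/2}\Xi^*(S_qFv-\fH).
\end{equation}
The endpoints of a walk are independent, so (F2) applies to $W$ with $\sigma^2=4m$. It applies to $b$ with the same $\sigma$. From $n$ walks and $n$ examples we obtain $\widehat W$ and $\widehat b$ with errors at most $\delta=C\sqrt{m/n}\log n$. Let $R'=C\log n$, and set
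\[
\widehat v\in\arg\min_{|v|\le R'}|\widehat WG'^\kappa v-\widehat b|,\qquad\widetilde f=S_qF\widehat v .
\]
By \eqref{eq:tw} and Lemma~\ref{lm:prop}(b), $\|P^\lambda\widetilde f\|\le6R'\lambda^r$.

Suppose that Assumption~\ref{as:src} holds. Lemma~\ref{lm:prop}(c) gives $v_*$ with $|v_*|\le R'$ and
\[
\|S_qFv_*-\fH\|=\|S_qP^\lambda(Fv_*-A^\kappa g')\|\le7R'\lambda^r .
\]
Comparing $\widehat v$ with $v_*$ in \eqref{eq:mom} yields $|G^{-1/2}\Xi^*(\widetilde f-\fH)|\le CR'(\lambda^r+\delta)$. Since $\|P^\lambda\fH\|\le R\lambda^r$, Lemma~\ref{lm:prop}(a) gives $\|\widetilde f-\fH\|\le CR'(\lambda^r+\delta)$.

It remains to write $\widetilde f$ with finitely many features. By \eqref{eq:walk}, $\widetilde f=\E[w\,\psi(\cdot,z_1)]$, where $w=\zeta\,(F\widehat v)(z_q)$ has $\E w^2\le36R'^2$. Draw $n$ new walks. Let $\omega_i$ and $w_i$ be their values of $z_1$ and $w$, with $w_i$ replaced by zero if $|w_i|>R'\sqrt n$. This truncation changes the mean by at most $36R'/\sqrt n$. Bernstein's inequality in $L^2(\rho_X)$ gives $\|\hf-\widetilde f\|=\tO(n^{-1/2})$, and its scalar version gives $\frac1n\sum_iw_i^2=\tO(1)$. Each walk costs at most $q+2m$ evaluations.
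\end{proof}

The next lemma is the check. It uses the determinantal identity of \cite{mutny} and Levin's way of spreading work over scales \cite{goldreich}. Evaluating a predictor through one random coordinate is as in \cite{css,hazan}.

\begin{lemma}\label{lm:test}
Let $\hf$ be as in Lemma~\ref{lm:fit}(a), and let $g=\fH-\hf$. Take an $\alpha$-small sketch of $L$ at level $\lambda$, and let $\mu\in[\lambda,1]$, $d=\mu^{-\alpha}$ and $T\ge1/n$. There is a test using $\tO(\sqrt d/T)$ examples and $\tO(d^{3/2}/T)$ evaluations such that w.h.p.:
\begin{enumerate}[label=(\alph*)]
\item it accepts if $\|g\|^2\le T$;
\item if it accepts, then $|G^{-1/2}\Xi^*g|^2\le C(\mu/\lambda)\,T\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\Xi^*g$ and $\sigma^2=2+\frac2n\sum_iw_i^2=\tO(1)$. For a fresh example and a uniform index $i$, put $\widetilde y=y-w_i\psi(x,\omega_i)$. Then $\E[\widetilde y\,\xi(x)]=b$, $\E[\widetilde y^2|x]\le\sigma^2$ and $\|g\|^2\le\sigma^2$.

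For a set $I$ of coordinates of the sketch, let $G_I$ be the principal submatrix and $s_I=G_I^{-1/2}\xi_I$. Since $\E s_Is_I^\top\preceq2$,
\[
Z_I:=b_I^\top G_I^{-1}b_I=|\E\,\widetilde y\,s_I|^2\le2\|g\|^2 .
\]
The inner product of two independent means of $N$ copies of $\widetilde y\,s_I$ is unbiased for $Z_I$. Its variance is at most $4\sigma^2Z_I/N+4\sigma^4|I|/N^2$. With $N=\lceil C\sigma^2\sqrt{|I|}/t\rceil$, Chebyshev's inequality and a majority vote over $C\log n$ repetitions distinguish $Z_I\le t$ from $Z_I\ge2t$ w.h.p.

Draw $I$ with probability $\det(G_I/\mu)/\det(1+G/\mu)$. Recall that $\sum_I\det V_I=\det(1+V)$. Differentiating this at $\epsilon=0$ for $V=(G+\epsilon bb^\top)/\mu$ gives
\begin{equation}\label{eq:dpp}
\E Z_I=b^\top G_\mu^{-1}b\ge\frac{\lambda}{2\mu}\,b^\top G^{-1}b ,
\end{equation}
where we used $G\succeq\lambda$. Taking $V=zG/\mu$ gives the generating function of $|I|$. It is that of a sum of independent Bernoulli variables, with mean $\Tr(GG_\mu^{-1})$. Hence $|I|=\tO(d)$ w.h.p.

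For each $j\ge0$ with $t_j:=2^{j+1}T\le2\sigma^2$, draw $C2^j\log n$ sets, and run the comparison on each with $t=t_j$. Accept if all comparisons report a small value. Each of the $O(\log n)$ values of $j$ uses $\tO(\sqrt d/T)$ examples, with $\tO(d)$ evaluations per example.

If $\|g\|^2\le T$, then $Z_I\le t_0$ for all $I$, which proves (a). If $\Pr(Z_I\ge2t_j)\ge2^{-j}$ for some $j$, the test rejects w.h.p. Otherwise, since $Z_I\le2\sigma^2$,
\[
\E Z_I\le2t_0+\sum_j4t_j2^{-j}\le CT\log n ,
\]
and \eqref{eq:dpp} gives (b).
\end{proof}

The last lemma is the core of the lower bound. Its constants may depend on $\beta$.

\begin{lemma}\label{lm:kl}
Let $\beta\ge1/2$, and let $K\le n$ be a power of two. Suppose that the $K\times K$ covariance $\Sigma$ satisfies $\Sigma_I\succeq k^{-\beta}/2$ whenever $|I|\le k$ and $k\le K$ is a power of two. An algorithm adaptively reads at most $B$ coordinates of independent vectors $u_1,u_2,\ldots\sim N(\theta,\Sigma)$. Let $\mathbb P_0$ be the law of its transcript for $\theta=0$, and $\overline{\mathbb P}$ the law for $\theta\sim N(0,\tau^2)$ in $\R^K$. Then
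\[
\mathrm{KL}(\mathbb P_0\,\|\,\overline{\mathbb P})\le C\tau^4B^2K^{2\beta-1}\log^3n .
\]
\end{lemma}

\begin{proof}
We may assume that no coordinate is read twice. Suppose that step $t$ reads coordinate $j$ of $u_i$. Obtain $v_t$ by orthonormalizing $e_j$, in the inner product given by $\Sigma$, against the coordinates of $u_i$ already read. The new information is $\gamma_t=\langle v_t,u_i\rangle$, whose law given the past is $N(\langle v_t,\theta\rangle,1)$. So the likelihood ratio of $\theta$ to $0$ is
\[
\exp\big(\langle b,\theta\rangle-\tfrac12\theta^\top J\theta\big),\qquad b=\sum_t\gamma_tv_t,\quad J=\sum_tv_tv_t^\top .
\]
Integrating over $\theta$,
\[
-\log\frac{d\overline{\mathbb P}}{d\mathbb P_0}
=\frac12\log\det(1+\tau^2J)-\frac{\tau^2}2b^\top(1+\tau^2J)^{-1}b
\le\frac{\tau^2}2\big(\Tr J-|b|^2\big)+\frac{\tau^4}2b^\top Jb .
\]
Under $\mathbb P_0$ the partial sums of $b$ form a martingale, so $\E_0|b|^2=\E_0\Tr J$. It remains to bound $\E_0\,b^\top Jb$.

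If $I$ is the set of coordinates of one vector read up to some time, the corresponding matrices $v_tv_t^\top$ sum to $\Sigma_I^{-1}$, padded with zeros. For a power of two $k$, let $b^k$ and $J^k$ collect the steps whose rank among the readings of their own vector lies in $(k/2,k]$. At most $2B/k$ vectors contribute, so
\[
J^k\preceq4Bk^{\beta-1},\qquad\Tr J^k\le2Bk^\beta .
\]
These bounds are deterministic. Each coordinate of $b^k$ is a martingale with conditionally Gaussian increments, so it is sub-Gaussian with variance proxy $4Bk^{\beta-1}$. Also $\E_0|b^k|^2\le2Bk^\beta$. By Cauchy--Schwarz and $\beta\ge1/2$,
\[
\E_0\big[|b^k|_\infty|b^k|\big]\le CBK^{\beta-1/2}\sqrt{\log n}.
\]
Let $I_i$ be the final set of coordinates read from $u_i$. Using $|b^k_I|^2\le\sqrt{|I|}\,|b^k|_\infty|b^k|$, we get
\[
b^\top Jb\le C\sum_i|I_i|^\beta|b_{I_i}|^2\le C\log n\,\Big(\sum_i|I_i|^{\beta+1/2}\Big)\sum_k|b^k|_\infty|b^k| .
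\]
Finally $\sum_i|I_i|^{\beta+1/2}\le BK^{\beta-1/2}$, and there are $O(\log n)$ values of $k$.
\end{proof}

\subsection{The stopping rule}

Fix $\alpha\in[2/\log n,1]$ and a budget $B\ge n$. Let
\[
\KK=\{2^{-i}n^{\alpha/(1+\alpha)}:i\ge0\}\cap[2,\infty),\qquad\lambda_K=K^{-1/\alpha}.
\]
Suppose that $\alpha$-small sketches of $L$ and $L'$ are available at the levels $\lambda_K/8$, $K\in\KK$. Since $\lambda_K^{-1-\alpha}\le n$, requesting them from Lemma~\ref{lm:build} costs $\tO(n)$. For $k\in\KK$ in increasing order, do the following.
\begin{enumerate}
\item Define $r_k\in[1/2,\log n]$ by $\lambda_k^{2r_k}=k/n$. Compute $\hf_k$ by Lemma~\ref{lm:fit} with $(r_k,\lambda_k)$. Write the bound in part (b) of that lemma as $\Lambda k/n$, where $\Lambda\ge1$ is a fixed power of $\log n$.
\item For all $K,d\in\KK$ with $K\ge k$ and $d\le K$, apply Lemma~\ref{lm:test} to $\hf_k$. Use the sketch at level $\lambda_K/8$, with $\mu=\lambda_d/8$ and $T=\Lambda t_{k,d}$, where
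\[
t_{k,d}=\frac kn\vee\frac{\sqrt d}n\vee\frac{d^{3/2}}{B+nk}.
\]
\item Return $\hf_k$ if all tests accept, or if $k$ is the last point of $\KK$.
\end{enumerate}
Stage $k$ uses $\tO(n)$ examples and $\tO(B+nk)$ evaluations.

\begin{proposition}\label{pr:stop}
Suppose that Assumptions~\ref{as:bd} and \ref{as:src} hold. Let $K_r$ be the smallest point of $\KK$ with $K_r\ge n^{\nu(r,\alpha)}$, so that $K_r\le4n^{\nu(r,\alpha)}$. W.h.p.\ the rule stops at a stage $k\le K_r$, at cost $\tO(B+nK_r)$. Moreover, for all $K,d\in\KK$ with $K\ge k$ and $d\le K$,
\begin{equation}\label{eq:guar}
\|\hf_k-\fH\|^2=\tO\big((K/d)^{1/\alpha}\,t_{k,d}+K^{-2r/\alpha}\big).
\end{equation}
\end{proposition}

\begin{proof}
At stage $k=K_r$ we have $r_k\le r$, so Assumption~\ref{as:src} holds with $r_k$. By Lemmas~\ref{lm:fit}(b) and \ref{lm:test}(a), all tests accept. Hence the rule stops no later, and at a stage where all tests accept.

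At that stage, apply Lemma~\ref{lm:prop}(a) to $g=\fH-\hf_k$, with the sketch at level $\lambda_K/8$. By Lemma~\ref{lm:test}(b), the first term is $\tO((K/d)^{1/\alpha}t_{k,d})$. For the second term, $\|P^{\lambda_K}\fH\|^2\le R^2K^{-2r/\alpha}$. Since $\lambda_K\le\lambda_k$, Lemma~\ref{lm:fit}(a) gives $\|P^{\lambda_K}\hf_k\|^2=\tO(k/n)=\tO(t_{k,d})$.
\end{proof}

The proposition uses the sketches, but not Assumption~\ref{as:cap} itself. If $\fH=0$, the rule stops w.h.p.\ at the first stage.

\subsection{Proofs of Theorems}

\begin{proof}[\bf Proof of Proposition~\ref{pr:tuned}]
For the upper bound, apply Lemmas~\ref{lm:build} and \ref{lm:fit} with $\lambda=n^{-1/(2r+\alpha)}$, so that $m=\tO(n^\nu)$. The sketches take $\tO(m^2/\lambda)$ arithmetic operations and the fit takes $\tO(nm^2)$.

The lower bound is an Assouad argument, in the spirit of \cite{css,hazan}. Suppose that $\Cost(r,\alpha)\le B$, with $B\ge1$. Put
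\[
K=\lceil B^{\alpha/(2r+2\alpha)}\rceil,\qquad a^2=K^{1-1/\alpha},\qquad\eta=cK^{-1/2-r/\alpha},
\]
with $c$ a small constant. Let $x=a\epsilon$ with $\epsilon$ uniform on $\{\pm1\}^K$, and let $\psi(x,j)=x_j$ with $j$ uniform. For $\theta\in\{\pm1\}^K$, let $y=\pm1$ have conditional mean $\eta\langle\theta,\epsilon\rangle$. This is possible because $K\eta\le c$. The operator $L$ has $K$ nonzero eigenvalues, all equal to $K^{-1/\alpha}$, and $\|\fH\|^2=c^2K^{-2r/\alpha}$. So these problems lie in $\PP(r,\alpha)$.

The law of $y$ and the coordinates other than $j$ does not depend on $\theta_j$. Given them, $\epsilon_j$ has mean at most $2\eta$ in absolute value. Reveal them for free, for all examples. By the chain rule, flipping $\theta_j$ changes the law of the transcript by a divergence at most $C\eta^2\E_\theta B_j$, where $B_j$ counts the requests for coordinate $j$. The functions $\epsilon_j$ are orthonormal and $\sum_j\E_\theta B_j\le B$. Assouad's lemma, with the inequalities of Pinsker and Jensen, gives
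\[
\Err(r,\alpha)\ge\frac{K\eta^2}2\Big(1-\sqrt{C\eta^2B/K}\Big)=\Omega\big(B^{-r/(r+\alpha)}\big),
\]
since $\eta^2B/K\le c^2$. The minimax rate therefore requires $B=\tOm(n^{1+\nu})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:trade}(i)]
Constants may now depend on $r$ and $\alpha$. Put $\ell=\log n$ and $\beta=1/\alpha-1\ge1/2$. Let $K$ be the largest power of two with $K\le B^{2\alpha/(4r+3\alpha)}$. Then $K\le n$ and
\begin{equation}\label{eq:K}
cB^{-4r/(4r+3\alpha)}\le K^{3/2}/B\le K^{-2r/\alpha}.
\end{equation}

\emph{The noise.} For each power of two $k\le K$ there is a $K\times K$ matrix $V_k\succeq0$, of rank at most $C_0k\ell$, whose principal submatrices of size at most $k$ lie between $1/2$ and $3/2$. One can take the Gram matrix of a restricted isometry \cite{rip}, or the identity when $C_0k\ell\ge K$. Let
\[
\Sigma=\sum_kk^{-\beta}V_k .
\]
Then $\Sigma$ satisfies the hypothesis of Lemma~\ref{lm:kl}, its diagonal entries are at most $6$, and $\Sigma\succeq K^{-\beta}$. The terms with $k\le k_0:=K/(8C_0\ell)$ have total rank at most $K/4$. The other terms have total trace at most $6Kk_0^{-\beta}$. Hence at least $K/2$ eigenvalues of $\Sigma$ are at most $24k_0^{-\beta}$.

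\emph{The signal.} Put $a=\ell^{-2/\alpha}$ and $\tau^2=\ell^{-3}a^{4r}K^{1/2-\beta}/B$. Draw $\theta\sim N(0,\tau^2)$ in $\R^K$, and let $e=\theta^\top\Sigma^{-1}\theta$. By the two spectral bounds on $\Sigma$, with probability at least $0.98$,
\begin{equation}\label{eq:e}
e_0:=c\,\ell^{-\beta}\tau^2K^{\beta+1}\le e\le100\,\tau^2K^{\beta+1}.
\end{equation}
Call such $\theta$ \emph{good}. By \eqref{eq:K}, $e_0=\tOm(B^{-4r/(4r+3\alpha)})$, and every good $\theta$ has $e\le100\ell^{-3}a^{4r}K^{-2r/\alpha}\le1$.

\emph{The problems.} Let $\theta$ be good or zero. Let $y$ be a uniform sign, let $u\sim N(\theta,\Sigma)$ be independent of $y$, and put $x=ayu$. Define $\rho_\theta$ as the law of $(x,y)$ conditioned on $|x|_\infty\le1$. The features are $\psi(x,j)=x_j$, with $j$ uniform. Since $\theta\theta^\top\preceq\Sigma$, the excluded event has probability at most $2K\exp(-c/a^2)$. The conditioning therefore changes the first two moments, and the law of the whole sample, by less than any power of $1/n$. In particular,
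\[
\tfrac12a^2\Sigma\preceq\E xx^\top\preceq4a^2\Sigma .
\]
The nonzero spectrum of $L$ is that of $\E xx^\top/K$. The map $V\mapsto\Tr(VV_\lambda^{-1})$ is monotone and subadditive, so
\[
\NN(\lambda)\le\sum_k(C_0k\ell)\wedge\frac{6a^2k^{-\beta}}\lambda
\le\sum_k(C_0k\ell)^{1-\alpha}\Big(\frac{6a^2k^{-\beta}}{\lambda}\Big)^\alpha
\le C\ell^2a^{2\alpha}\lambda^{-\alpha}\le\lambda^{-\alpha}.
\]
Without conditioning, the best linear predictor is $\theta^\top\Sigma^{-1}x/(a(1+e))$. Its squared norm is $e/(1+e)$ under $\theta$, and $e/(1+e)^2$ under $0$. So for good $\theta$ the target $f_\theta$ of $\rho_\theta$ satisfies
\[
\|f_\theta\|_{\rho_\theta}^2\le2e,\qquad\|f_\theta\|_{\rho_0}^2\ge e/5 .
\]
The nonzero eigenvalues of $L$ are at least $a^2K^{-1/\alpha}/2$, and $2e\le(a^2K^{-1/\alpha}/2)^{2r}$ for large $n$. Thus $\rho_\theta\in\PP(r,\alpha)$. Under $\rho_0$ the label is independent of $x$, so $\rho_0\in\PP(\infty,\alpha)$. Finally, the density of $x$ under $\rho_\theta$ relative to $\rho_0$ is $(1+o(1))\exp(-e/2)\cosh(\theta^\top\Sigma^{-1}x/a)\ge1/2$.

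\emph{The contradiction.} Suppose that $\Err(r,\alpha)\le e_0/100$. Let $\mathcal A$ be the event that the algorithm stops within $100B$ evaluations and that $\|\hf\|_{\rho_0}^2\le e_0/20$. By Markov's inequality, $\mathcal A$ has probability at least $0.79$ under $\rho_0$. For good $\theta$, on $\mathcal A$ we have
\[
\|\hf-f_\theta\|_{\rho_\theta}^2\ge\tfrac12\|\hf-f_\theta\|_{\rho_0}^2\ge e_0/40 ,
\]
so $\mathcal A$ has probability at most $0.4$ under $\rho_\theta$.

Now interrupt the algorithm after $100B$ evaluations and remove the conditioning. The labels are independent of the vectors $u_i$, and an evaluation reads one coordinate of one $u_i$. This is the setting of Lemma~\ref{lm:kl}, and we have shown that
\[
\mathbb P_0(\mathcal A)-\overline{\mathbb P}(\mathcal A)\ge0.79-0.42-o(1).
\]
But the lemma bounds the divergence by $C\ell^{-3}$, which contradicts Pinsker's inequality. Hence $\Err(r,\alpha)>e_0/100$.
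\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:trade}(ii)]
Build the sketches and run the stopping rule with $\alpha$ and $B$. Proposition~\ref{pr:stop} gives the cost. Let $K'$ be the smallest point of $\KK$ with $K'\ge n^\nu\wedge B^{2\alpha/(4r+3\alpha)}$, and use \eqref{eq:guar} with $K=d=k\vee K'\le K_r$. The term $K^{-2r/\alpha}$ is within the claimed bound, and the first two terms of $t_{k,K}$ are at most $K_r/n$. The third term is at most $k/n$ if $K=k$, and at most $K'^{3/2}/B\le8B^{-4r/(4r+3\alpha)}$ otherwise.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
\emph{Lower bound.} Proposition~\ref{pr:tuned} gives the exponent $\nu$. Let $\alpha'=\alpha\wedge\frac23$ and $B=n\vee\Cost(\infty,\alpha')$. We may assume that $B\le n^2$. An adaptive algorithm has $\Err(\frac12,\alpha')=\tO(n^{-1/(1+\alpha')})$. By Theorem~\ref{th:trade}(i),
\[
B=\tOm\big(n^{(2+3\alpha')/(2+2\alpha')}\big)=\tOm\big(n^{1+\chi(\alpha)}\big).
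\]
As $\chi(\alpha)>0$ and $\PP(\infty,\alpha')\subset\PP(r,\alpha)$, the same bound holds for $\Cost(r,\alpha)$.

\emph{The algorithm.} Go through the values $\widehat\alpha=i/\lfloor\log n\rfloor$, $2\le i\le\lfloor\log n\rfloor$, in increasing order. For each value, request from Lemma~\ref{lm:build} all the sketches needed by the stopping rule. Keep the first $\widehat\alpha$ for which no request fails, and return zero if there is none. This costs $\tO(n)$. Then run the stopping rule with $\widehat\alpha$ and $B=n^{1+\chi(\widehat\alpha)}$.

\emph{Its cost.} On $\PP(r,\alpha)$, w.h.p.\ the sketches are valid and $\widehat\alpha\le\alpha+2/\lfloor\log n\rfloor$. The exponents $\nu$ and $\chi$ are nondecreasing and $1$-Lipschitz in $\alpha$. Hence $K_r=O(n^{\nu(r,\alpha)})$ and $B=O(n^{1+\chi(\alpha)})$, and Proposition~\ref{pr:stop} gives the stated cost.

\emph{Its error.} Since $n^{\nu(r,\alpha)-1}$ is the minimax rate, it suffices to show that the error is $\tO(K_r/n)$. We use \eqref{eq:guar} with $K=K_r$, for which $K^{-2r/\widehat\alpha}\le K/n$. Let $k$ be the final stage, and put $h=k\vee n^{\chi(\widehat\alpha)}$, so that $B+nk\ge nh$.

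If $K\le h^2$, take $d=K$. Then $t_{k,d}\le K/n$, as required.

Suppose that $K>h^2$. Since $K\le n^{\widehat\alpha/(1+\widehat\alpha)}$, this forces $\widehat\alpha>2/3$, and so $h\ge n^{1/5}$. Let $d$ be the smallest point of $\KK$ with $d\ge h^{4/3}$. Then $d\le K$ and $t_{k,d}=O(h/n)$. The first term of \eqref{eq:guar} is therefore
\[
O\Big(\big(K/h^{4/3}\big)^{1/\widehat\alpha}\,\frac hn\Big)
=O\Big(\frac Kn\,\big(K^{1-\widehat\alpha}/h^{4/3-\widehat\alpha}\big)^{1/\widehat\alpha}\Big).
\]
This is $O(K/n)$ provided that
\[
\frac{\widehat\alpha(1-\widehat\alpha)}{1+\widehat\alpha}\le\frac15\Big(\frac43-\widehat\alpha\Big).
\]
The last inequality is equivalent to $(3\widehat\alpha-2)(2\widehat\alpha-1)\ge0$, which holds because $\widehat\alpha>2/3$.
\end{proof}

\end{document}
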